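# Softmax Cross-attention is Provably Optimal for Multi-modal In-context Learning Where No Linear Attention Is

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of in-context learning in deep attention networks usually replace softmax with linear attention, since the two agree on Gaussian prompts at infinite context. Barnfield, Sen and Sur used this linearization to prove that deep cross-attention is Bayes optimal for a multi-modal latent factor model with bounded signal strength. We remove the boundedness assumption and find that the two mechanisms then behave differently. Our first result is an exact criterion: linear attention can approach the Bayes risk if and only if the law of the signal strength is determined by its moments. Otherwise an error floor binds at every depth, width and context length. In ordinary linear regression with a log-normal covariate scale, the floor can exceed half of the signal. We then analyze softmax cross-attention at finite context, without linearizing it. Trained by gradient flow, it is asymptotically Bayes optimal for every distribution of Gaussian tasks with finite label variance. As a consequence, whenever the floor is positive, every attention-only network that performs well at its training length must deteriorate on long enough contexts.

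## 1 Introduction

Linear regression is the standard test case for in-context learning (ICL) (Garg et al., 2022). Most of what is known about the role of depth in this problem concerns linear attention (von Oswald et al., 2023; Ahn et al., 2023). The linearization has a precise justification: on Gaussian tokens, a softmax head converges to a linear head as the context grows.

Barnfield, Sen and Sur (2026), henceforth BSS, observed that multi-modal data make the covariance spectrum vary between prompts. They showed that one attention layer then fails, and they proposed a stack of cross-attention (CA) layers that re-injects the input. After linearizing the stack and assuming a bounded spectrum, they proved that gradient flow makes it Bayes optimal.

This leaves two questions. For which task distributions can depth deliver Bayes optimality at all? And does the linearized model give the right answer for the softmax model it represents? Our contributions are as follows.

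- We compute the exact optimal risk of linear CA at every depth, and of all linear attention networks taken together. The latter is zero exactly when a moment problem is determinate (Section 4).
- We find the limiting risk of the one-parameter model trained by BSS. It is zero exactly when the spectrum has every exponential moment. This already fails for Gaussian loadings (Section 4).
- We prove that gradient flow on the finite-context loss makes deep *softmax* CA Bayes optimal. For the architecture of BSS, ten moments of the spectrum suffice. If the query is passed through the stack, no condition on the spectrum is needed (Sections 5 and 6).
- We deduce a separation of softmax from linear attention that holds at all depths and widths, and an impossibility result for length generalization. The separation also has a quantitative form for bounded spectra (Section 6).

The negative results reduce attention to polynomials and then use classical approximation theory. The main technical challenge lies in the positive result. When the spectrum is unbounded, the stack is unstable on some prompts at every nonzero value of its parameter. On those prompts, the available bound on the backpropagated derivative is exponential in the depth, so their rarity does not by itself control the gradient.

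We overcome this with a scaling symmetry that moves the derivative from the network onto the Gaussian density of the prompt. The resulting bounds depend on neither the depth nor the covariance.

## 2 Prior work

Training guarantees for linear attention are known for one layer (Zhang et al., 2024), looped models (Gatmiry et al., 2024a), and randomly rotated covariances (Bordelon et al., 2025). BSS is the closest work, and we take from it the data model and the architecture. Gatmiry et al. (2024b) use polynomial degree to show that depth must grow with the worst-case condition number. Our lower bounds concern the average risk under a fixed task law, and can hold at infinite depth.

The agreement of softmax and linear attention on Gaussian inputs is developed by Castin et al. (2025), Boursier and Boyer (2025), and BSS. It underlies the analyses of Goel et al. (2026) and Xu and Fang (2026). Our results show that for deep networks this limit need not commute with training. Chen et al. (2024) analyze the training of a single softmax layer for ICL, and Zhang and Cao (2026) train one layer and then loop it. Collins et al. (2024) and Duranthon et al. (2025) establish advantages of softmax in single-layer models.

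Several of our tools are classical. Orthogonal polynomials describe optimal average-case linear solvers (Pedregosa and Scieur, 2020). The failure of polynomial approximation under heavy tails goes back to Stieltjes and to Krein (1945), and Bun and Steinke (2015) applied it to learning halfspaces. Differentiating a density in place of an unstable trajectory is the likelihood-ratio method, used for chaotic systems by Parmas et al. (2018).

## 3 Problem setup

The dimension $d$ is fixed. A task is a random triple $(\Sigma,w,\sigma)$ with $\Sigma\succ0$. Given the task, the context pairs $(x_i,y_i)_{i\le L}$ and the query $(x_q,y_q)$ are independent copies of
$$x\sim\mathcal N(0,\Sigma),\qquad y=\langle w,x\rangle+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1)\ \text{independent of }x.$$
Write $v^2=w^\top\Sigma w+\sigma^2$ for the label variance. We assume throughout that $\mathbb Ev^2<\infty$ and that $w$ is not almost surely zero. The *excess risk* of a predictor is
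$$\mathcal R_L=\mathbb E\big(\hat y_q-\langle w,x_q\rangle\big)^2 .$$
It differs from the population squared loss by the constant $\mathbb E\sigma^2$. If the predictor converges as $L\to\infty$, we write $\mathcal R_\infty$ for the excess risk of its limit. A sequence of predictors is *Bayes optimal* if its excess risk tends to zero.

Two task laws are of particular interest. In both, $Z:=\|\Sigma\|$.

**The multi-modal factor model (F).** This is the model of BSS. Each modality is a noisy view of a shared latent variable $u_i\sim\mathcal N(0,1)$. After stacking the modalities,
$$x_i=u_im+\xi_i,\qquad y_i=\zeta u_i,\qquad \xi_i\sim\mathcal N(0,I).$$
The loading vector $m$ and the scalar $\zeta$ are independent and drawn anew for each prompt, with $\mathbb E\zeta^2=1$. Then $\Sigma=I+mm^\top$, $Z=1+|m|^2$, $w=\zeta m/Z$ and $v=|\zeta|$.

**Regression with a random scale (S).** Here $\Sigma=ZI$ and $\sigma$ is fixed. The vector $w$ is independent of $Z$, has the same law as $-w$, and satisfies $\mathbb E|w|^2=1$.

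For any task law, define the finite *spectral measure* $\mu$ on $(0,\infty)$ by
$$\int\phi\,d\mu=\mathbb E\big[w^\top\Sigma\,\phi(\Sigma)\,w\big].$$
Thus $\mu(dz)=\frac{z-1}{z}\,\mathbb P(Z\in dz)$ in (F), and $\mu(dz)=z\,\mathbb P(Z\in dz)$ in (S). Set
$$\lambda_n=\inf\Big\{\int p^2d\mu:\ p\text{ a polynomial},\ \deg p\le n,\ p(0)=1\Big\},\qquad \lambda_\infty=\lim_{n\to\infty}\lambda_n .$$
The number $\lambda_0$ is the excess risk of predicting zero. We call a measure *determinate* if all its moments are finite and no other measure on $\mathbb R$ has the same moments.

## 4 ICL and failure of linear attention at every depth

We consider two classes of models.

**Polynomial predictors.** Here $\hat y_q$ is any polynomial in the entries of the prompt, with coefficients that may depend on $L$. This includes every linear self-attention or cross-attention network, with any masks, positional encodings and polynomial MLPs.

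**Attention-only networks.** Tokens start as $(x_i,y_i)$ and $(x_q,0)$. Each layer has finitely many heads attending to the context tokens, and each head is either softmax or linear with normalization $1/L$. Queries, keys, values and skip connections are affine functions of any earlier states. The output is affine in the query's states. The weights do not depend on $L$.

The linear CA (LCA) model of BSS is a polynomial predictor. With $X=[x_1,\dots,x_L]$ and $F_0=0$, it computes
$$F_t=F_{t-1}+W_t^SX+\tfrac1LW_t^VX(W_t^KX)^\top W_t^QF_{t-1},\qquad t\le T. \tag{4.1}$$
It then applies one linear self-attention layer to the tokens $(F_Te_i,y_i)$ and $(x_q,0)$.

**Assumption 4.1.** The task law is (F) or (S), and $Z$ is atomless. In (F), the direction $m/|m|$ is independent of $|m|$ and has the same law as its negative.

**Theorem 4.2 (Exact limits of linear attention).** *Under Assumption 4.1, the following hold.*

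1. *Every polynomial predictor has $\mathcal R_L\ge\lambda_\infty$. Every $T$-layer attention-only network has*
$$\liminf_{L\to\infty}\mathcal R_L\ \ge\ \mathcal R_\infty\ \ge\ \lambda_{(3^T-1)/2}\ \ge\ \lambda_\infty .$$
2. *The LCA model has $\mathcal R_L\ge\lambda_T$ for all weights and all $L\le\infty$. Its minimal risk at $L=\infty$ equals $\lambda_T$.*
3. *We have $\lambda_\infty=0$ if and only if $\mu$ is determinate. In (F), this holds if and only if the law of $|m|^2$ is determinate.*
4. *Suppose $\lambda_\infty>0$. For every $M<\infty$ and every Borel set $E$ with $\mathbb P(Z\in E)>0$, there is $c>0$ with the following property. Any polynomial predictor, or infinite-context limit of an attention-only network, with excess risk at most $M$ satisfies*
$$\mathbb E\big[(\hat y_q-\langle w,x_q\rangle)^2;\,Z\in E\big]\ge c .$$

The proof is in Appendix A. Parts 1 and 2 show that at infinite depth no linear attention architecture improves on LCA. Part 4 shows that the error cannot be confined to rare tasks. If a sequence of such models becomes exact on any range of signal strengths, its overall risk diverges.

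The floor can be large, and in one natural case it has a closed form.

**Corollary 4.3 (Log-normal scale).** *In (S), let $\log Z$ be Gaussian with variance $s^2>0$. Then*
$$\frac{\lambda_T}{\lambda_0}=\prod_{k=1}^T\big(1-e^{-ks^2}\big).$$

For $s=1$ the infinite product is $0.504\ldots$. In this example the covariates are isotropic and the labels may be noiseless. Still, no linear attention network explains half of the signal variance.

Truncating the spectrum turns the floor into a lower bound on depth.

**Proposition 4.4 (Bounded spectrum).** *In (F) or (S), suppose $Z$ has density at least $c\,e^{-z^\gamma}$ on $[2,K]$, where $K\ge4$ and $0<\gamma<1/2$. Then $\lambda_T\ge c'e^{-8T/\sqrt K}$, where $c'>0$ depends only on $c$ and $\gamma$.*

**The one-parameter model.** BSS train (4.1) with $W_t^S=-W_t^V=\alpha I$, $W_t^K=W_t^Q=I$ and the readout $\hat y_q=y^\top F_T^\top x_q/L$. At infinite context the prediction and risk are
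$$\bar y_q=w^\top\big(I-(I-\alpha\Sigma)^T\big)x_q,\qquad R_T(\alpha)=\int(1-\alpha z)^{2T}d\mu . \tag{4.2}$$
Here a superscript $T$ denotes a power. If $\mu$ has all moments, then $R_T$ is strictly convex and coercive, so gradient flow converges to its minimizer $\alpha_T$. Let $\omega=0.278\ldots$ solve $\omega e^{1+\omega}=1$.

**Theorem 4.5 (Limit of the trained linear model).** *Take any task law for which $\mu$ has all moments, and let $a=\sup\{t:\int e^{tz}d\mu<\infty\}\in[0,\infty]$. Then*
$$\limsup_{T\to\infty}R_T(\alpha_T)=\int e^{-az/\omega}\,d\mu(z).$$
*In particular, the trained model is Bayes optimal if and only if $a=\infty$.*

The proof is in Appendix B. Gaussian loadings $m\sim\mathcal N(0,s^2I)$ have $a=1/(2s^2)$, so their limiting risk is positive, although exponentially small in $d$. For a log-normal spectrum $a=0$, and the limit superior is the risk of predicting zero.

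## 5 A multi-layer softmax CA model

We now restore the softmax. With the one-parameter weights above, the CA stack of BSS maps an input $x$ to $f_T(x)$, where $f_0(x)=0$ and
$$f_t(x)=f_{t-1}(x)+\alpha x-\alpha X\,\mathrm{softmax}\big(X^\top f_{t-1}(x)\big). \tag{5.1}$$
We study two readouts.

**Key model.** The stack transforms the context tokens:
$$\hat y_q=\sum_{i\le L}y_i\,\mathrm{softmax}_i\big(\langle f_T(x_i),x_q\rangle\big).$$
This is the architecture of BSS before linearization, with their readout weights and with the query masked from the keys.

**Query model.** The stack transforms the query:
$$\hat y_q=\sum_{i\le L}y_i\,\mathrm{softmax}_i\big(\langle x_i,f_T(x_q)\rangle\big).$$

Both are attention-only networks, and both have the infinite-context limit (4.2).

**What the stack computes.** Let $\Lambda(f)=\log\frac1L\sum_je^{\langle f,x_j\rangle}$. Then (5.1) is gradient descent on the convex function $\Lambda(f)-\langle f,x\rangle$, whose infimum is minus the Legendre transform of $\Lambda$ at $x$. The re-injected input supplies the linear term. At a minimizer, the attention weights are the maximum-entropy weights under which the context has mean $x$. These are the entropy balancing weights of Hainmueller (2012).

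Linearization replaces the Lipschitz function $\Lambda$ with a quadratic. On a task with $\alpha\|\Sigma\|>2$, the error of the linear model can then grow exponentially in $T$. The softmax prediction always stays within the range of the labels.

## 6 Training setup and main results

**Training setup.** We run gradient flow on the population loss at finite context length and finite depth:
$$\dot\alpha=-\frac{d\mathcal R_L}{d\alpha},\qquad\alpha(0)=\frac1T .$$
The risk is smooth on $(0,\infty)$ by Lemma C.1, and it is non-increasing along the flow. Let $\mathcal R^{\rm GF}_{L,T}$ be its limit along the maximal solution in $(0,\infty)$.

**Theorem 6.1 (Softmax optimality).** *Take any task law. Let $L,T\to\infty$ in such a way that*
$$\sqrt L\,\log L\ \cdot\ \mathbb E\big[v^2;\ \|\Sigma\|>T/\log^2L\big]\longrightarrow0. \tag{6.1}$$

1. *For the query model, $\mathcal R^{\rm GF}_{L,T}\to0$.*
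2. *For the key model, $\mathcal R^{\rm GF}_{L,T}\to0$ provided $\mathbb E[v^2\|\Sigma\|^{10}]<\infty$.*

*Moreover, in (F) with any law of $m$, the query model satisfies*
$$\mathcal R^{\rm GF}_{L,T}\le CL^{-1/25}+C\sqrt L\,\log L\cdot\mathbb P\big(Z>T/\log L\big) \tag{6.2}$$
*for all $L\ge3$ and $T\ge1$, where $C$ depends only on $d$.*

The proof is in Appendices C and D. For every task law, condition (6.1) holds once the depth grows fast enough. For Gaussian loadings it suffices that $T\ge C\log^3L$. For a log-normal spectrum it suffices that $T\ge\exp(C\sqrt{\log L})$.

Combining Theorems 4.2 and 6.1 gives the following.

**Corollary 6.2 (Separation and failure of length generalization).** *Suppose Assumption 4.1 holds and $\mu$ is not determinate. Then $\lambda_\infty>0$, and:*

1. *The trained softmax query model is Bayes optimal, whereas every linear attention network has excess risk at least $\lambda_\infty$ at every context length.*
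2. *Every attention-only network with $\mathcal R_L<\lambda_\infty$ at some length $L$ has $\mathcal R_{L'}>\mathcal R_L$ for all sufficiently large $L'$.*

In part 2, the additional examples come from the same task and carry correct labels. In the example following Corollary 4.3, a trained softmax network can explain 99% of the signal variance. Every attention-only network that does so explains less than half of it on long enough contexts.

**The three regimes.** Take (F) under Assumption 4.1, with $\mathbb P(|m|>r)=e^{-r^\beta}$. The table records which models are Bayes optimal. Its middle column is verified in Appendix A.4.

| Tail of the loadings | Trained one-parameter LCA | Best linear attention | Trained softmax CA |
|---|---|---|---|
| $\beta>2$ | yes | yes | yes |
| $1\le\beta\le2$ | no | yes | yes |
| $0<\beta<1$ | no | no | yes |

**The role of depth.** The separation persists for bounded spectra. Take (F) under Assumption 4.1 with $|m|$ log-normal, and condition on $Z\le K$. Fix a small target risk $\epsilon$. By Proposition 4.4, LCA needs depth $\Omega(\sqrt K)$, whatever its weights. By (6.2), the trained query model reaches $\epsilon$ with a depth and context length independent of $K$. In this example the depth of linear CA is set by the edge of the spectrum, while that of softmax CA is set by a quantile.

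**Finite context and depth.** The small exponent in (6.2) comes from controlling the gradient. With hand-chosen weights, the same stack attains the $1/L$ rate of least squares.

**Theorem 6.3 (Parametric rate for every task law).** *In the query model, feed $x_q/4$ to the stack and multiply the output by $4$. For every task law and all $\alpha>0$, $T\ge1$ and $L\ge3$,*
$$\mathcal R_L\le2\int e^{-2\alpha Tz}d\mu+\frac{C\,\mathbb Ev^2}{L}+C\log L\cdot\mathbb E\big[v^2;\ \alpha\|\Sigma\|>1\big],$$
*where $C$ depends only on $d$. In particular, the choice $\alpha=T^{-1/2}$ gives $\limsup_{T\to\infty}\mathcal R_L\le C\,\mathbb Ev^2/L$ for every task law.*

## 7 Discussion

We have determined when depth makes linear attention Bayes optimal in the multi-modal model, and shown that softmax CA is free of the resulting obstruction. The order of limits is decisive. Sending the context length to infinity before training removes the boundedness of softmax, which is what lets the network give up on rare tasks at a small cost.

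The results have limits. They concern Gaussian prompts in fixed dimension, and the training theorem concerns one parameter and the population loss. The lower bounds are for squared error and do not cover layer normalization or non-polynomial MLPs. They show that linear attention needs some non-polynomial component of this kind. It remains open to treat stochastic gradients, and to find the context length at which a trained network begins to deteriorate.

## Appendix A. Proof of Theorem 4.2 and its consequences

Let $\mathbf S$ be the covariance of $(x,y)$ given the task. Its blocks are $\Sigma$, $\Sigma w$ and $v^2$.

### A.1 The infinite-context limit

**Lemma A.1.** *As $L\to\infty$, the output of a $T$-layer attention-only network converges almost surely to an affine function of $x_q$. Its coefficients are polynomials in $\mathbf S$ of degree at most $(3^T-1)/2$.*

*Proof.* Fix the task and write $z_j=(x_j,y_j)$. Let $h^L(z)$ collect all states computed so far for a token with input $z$. We show by induction on the layers that, almost surely:

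- $|h^L(z)|\le C(1+|z|)$ for all $L$ and $z$, with a finite random constant $C$;
- $h^L$ converges locally uniformly to an affine map whose coefficients are polynomials in $\mathbf S$.

Both claims hold at the input.

Consider a softmax head queried from $z$. Its scores satisfy $|s_j|\le A(1+|z_j|)$ with $A=C(1+|z|)$. Let $\pi$ be its attention distribution and $U$ the uniform distribution on the context. By Jensen's inequality,
$$\mathrm{KL}(\pi\|U)=\mathbb E_\pi s-\log\mathbb E_Ue^s\le\mathbb E_\pi s-\mathbb E_Us\le CA(1+\mathbb E_\pi|z_j|).$$
The Gibbs variational inequality gives
$$c\,\mathbb E_\pi|z_j|^2\le\mathrm{KL}(\pi\|U)+\log\mathbb E_Ue^{c|z_j|^2}.$$
For small $c$, the last term is bounded in $L$ by the strong law. Hence $\mathbb E_\pi|z_j|\le C(1+A)$, which proves the growth bound.

For $z$ in a compact set, the summands in the numerator and denominator of the head are bounded by $Ce^{C|z_j|}$, and they converge locally uniformly. By the uniform strong law, both averages converge to Gaussian integrals.

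For affine values $Vz_j+v_0$ and scores $\langle a,z_j\rangle+a_0$, the ratio of these integrals is $V\mathbf Sa+v_0$. Here $a$ is affine in $z$ and is a product of key and query coefficients. If the previous coefficients have degree at most $n$ in $\mathbf S$, the new ones have degree at most $3n+1$. For a linear head, the same conclusions follow directly from the strong law. ∎

### A.2 Reduction to one variable

Take a polynomial predictor or a limit from Lemma A.1, and set $\hat w=\mathbb E[\nabla_{x_q}\hat y_q\mid\text{task}]$. Gaussian moments are polynomials in the covariance, so $\hat w$ is a polynomial in $\mathbf S$.

By Gaussian integration by parts, $\langle\hat w,x_q\rangle$ is the conditional $L^2$ projection of $\hat y_q$ onto linear functions of $x_q$. The conditional excess risk is therefore at least $(\hat w-w)^\top\Sigma(\hat w-w)$.

Replacing $m$ by $-m$ in (F), or $w$ by $-w$ in (S), preserves the task law. It negates $\Sigma w$ and fixes the other blocks of $\mathbf S$. Let $\hat w^{\rm o}$ be the part of $\hat w$ that is odd in $\Sigma w$, and let $n$ bound its degree. Let $e$ be the unit vector along $m$ in (F), or along $w$ in (S), so that $\Sigma e=Ze$. By convexity, the conditional risk averaged over the sign change is at least
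$$(\hat w^{\rm o}-w)^\top\Sigma(\hat w^{\rm o}-w)\ \ge\ Z\langle e,\hat w^{\rm o}-w\rangle^2. \tag{A.1}$$

Now fix $\vartheta=(e,\zeta)$ in (F), or $\vartheta=w$ in (S). This variable is independent of $Z$.

- In (F), with $r=|m|$, the blocks of $\mathbf S$ are $I+r^2ee^\top$, $\zeta re$ and $\zeta^2$. So $\langle e,\hat w^{\rm o}\rangle=r\,q(Z)$ with $\deg q\le n-1$. The right side of (A.1) equals $\frac{Z-1}Z(\zeta-Zq(Z))^2$.
- In (S), the blocks are $ZI$, $Zw$ and $Z|w|^2+\sigma^2$. So $\langle e,\hat w^{\rm o}\rangle=Zq(Z)$ with $\deg q\le n-1$. The right side of (A.1) equals $Z(|w|-Zq(Z))^2$.

Put $\chi=\zeta^2$ in (F) and $\chi=|w|^2$ in (S), so that $\mathbb E\chi=1$. On $\{\chi>0\}$ we obtain polynomials $p_\vartheta$ with $p_\vartheta(0)=1$ and $\deg p_\vartheta\le n$. For every Borel set $E$,
$$\mathbb E\big[(\hat y_q-\langle w,x_q\rangle)^2;Z\in E\big]\ \ge\ \mathbb E\Big[\chi\int_Ep_\vartheta^2\,d\mu\Big]. \tag{A.2}$$

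### A.3 Completing the proof

We use two classical facts (Akhiezer, 1965, Chapter 2). Let $\nu$ be a finite measure on $\mathbb R$ with infinite support.

**(M1)** If $\nu$ is determinate, then $\inf\{\int p^2d\nu:p(0)=1\}=\nu(\{0\})$, where the infimum is over all polynomials.

**(M2)** If $\nu$ is not determinate, then for every compact $\mathcal K\subset\mathbb C$ there is $C$ such that $\sup_{\mathcal K}|p|\le C\|p\|_{L^2(\nu)}$ for all polynomials $p$.

When all moments are finite, (M2) follows from the locally uniform convergence of $\sum_j|P_j|^2$, where the $P_j$ are the orthonormal polynomials. When some moment is infinite, it holds because the polynomials in $L^2(\nu)$ form a finite-dimensional space.

*Part 1.* Apply (A.2) with $E=\mathbb R$. For attention-only networks, also use Lemma A.1 and Fatou's lemma.

*Part 2.* The matrix $F_T$ has degree at most $2T-1$ in $X$ and does not involve the labels. Negating $\Sigma w$ amounts to negating the labels. The part of the readout that is odd in the labels is linear in each of $y$, $F_T$ and $x_q$. Hence $\hat w^{\rm o}$ consists of Gaussian moments of order at most $2T$, and has degree at most $T$ in $\mathbf S$. The same degree bound holds at $L=\infty$. Now (A.2) gives the lower bound.

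For equality, take $W_t^S=\alpha_tI$, $W_t^V=-I$, $W_t^K=W_t^Q=I$ and the readout $y^\top F_T^\top x_q/L$. The limiting slope is $q(\Sigma)\Sigma w$, where
$$q(z)=\sum_{t=1}^T\alpha_t(1-z)^{T-t}$$
is an arbitrary polynomial of degree at most $T-1$. The risk is $\int(1-zq(z))^2d\mu$, whose minimum is $\lambda_T$.

*Part 3.* The first claim follows from (M1), (M2) and $\mu(\{0\})=0$.

In (F), let $\nu$ be the law of $Z$. It is determinate exactly when the law of $|m|^2$ is. If it is determinate, then $\mu\le\nu$ and (M1) give $\lambda_\infty=0$.

Otherwise, (M2) and $\nu(\{1\})=0$ give $\delta>0$ such that $\int_{[1,1+\delta]}p^2d\nu\le\frac12\int p^2d\nu$ for all $p$. It follows that
$$\int p^2d\nu\le\frac{2(1+\delta)}{\delta}\int p^2d\mu .$$
Applying (M2) to $\nu$ at the origin gives $\lambda_\infty>0$.

*Part 4.* Consider the polynomials with $p(0)=1$ and $\int p^2d\mu\le2M$. We claim that $\int_Ep^2d\mu\ge c_1$ for all of them, with $c_1>0$.

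If not, (M2) and Montel's theorem give a sequence converging locally uniformly to an entire function. This function equals $1$ at the origin and, by Fatou's lemma, vanishes $\mu$-almost everywhere on $E$. That is impossible, because $\mu$ is atomless and $\mu(E)>0$.

By (A.2) and Markov's inequality, $\int p_\vartheta^2d\mu\le2M$ with probability at least $1/2$ under $\chi\,d\mathbb P$. So (A.2) gives the claim with $c=c_1/2$. ∎

### A.4 Examples

*Proof of Corollary 4.3.* This is a classical computation for the Stieltjes–Wigert weight. The measure $\mu/\lambda_0$ is log-normal with log-variance $s^2$. Rescaling $z$ does not change $\lambda_T/\lambda_0$, so we may take its moments to be $q^{-j^2/2}$, where $q=e^{-s^2}$.

For $p=\sum_{j\le T}c_jz^j$ with $c_0=1$, put $Q(x)=\sum_jc_jq^{-j^2/2}x^j$. Then
$$\frac1{\lambda_0}\int z^kp\,d\mu=q^{-k^2/2}Q(q^{-k}).$$
The minimizer is orthogonal to $z,\dots,z^T$, so $Q(x)=\prod_{k=1}^T(1-q^kx)$. Therefore $\lambda_T=\int p^2d\mu=\int p\,d\mu=\lambda_0Q(1)$. ∎

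*Proof of Proposition 4.4.* We follow the geometric-mean argument of Szegő (1939) and Krein (1945). Let $t$ have the arcsine law on $[1/K,1/2]$. Then $1/t$ has density
$$\psi(z)=\frac{\sqrt{2K}}{\pi z\sqrt{(z-2)(K-z)}}\le\frac1z\Big(\frac1{\sqrt{z-2}}+\frac1{\sqrt{K-z}}\Big).$$
The logarithmic potential of the arcsine law satisfies
$$\mathbb E\log|t-t_0|\ge\log\frac{1/2-1/K}4\quad(t_0\in\mathbb C),\qquad\mathbb E\log t=\log\frac{(2^{-1/2}+K^{-1/2})^2}4 .$$
If $p(0)=1$ and $\deg p\le T$, then $t^Tp(1/t)$ is monic of degree $T$. Factoring it gives
$$\int\psi\log p^2\ \ge\ 2T\log\frac{1-\sqrt{2/K}}{1+\sqrt{2/K}}\ \ge\ -\frac{8T}{\sqrt K}.$$
On $[2,K]$, the measure $\mu$ has density at least $\frac c2e^{-z^\gamma}$. By Jensen's inequality,
$$\int p^2d\mu\ge\frac c2\exp\Big(\int\psi\log p^2-\int z^\gamma\psi-\int\psi\log\psi\Big).$$
The bound on $\psi$ shows that $\int z^\gamma\psi$ and $\int\psi\log\psi\le2\int\psi^{3/2}$ are bounded above uniformly in $K$. ∎

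*The table in Section 6.* For $\beta<1$, take $\gamma\in(\beta/2,1/2)$ in Proposition 4.4 and let $K\to\infty$. This gives $\lambda_\infty>0$.

For $\beta\ge1$, push $\mu$ forward symmetrically to $\pm\sqrt z$. The resulting measure has an exponential moment, so it is determinate. Applying (M1) and taking even parts of the polynomials gives $\lambda_\infty=0$.

## Appendix B. Proof of Theorem 4.5

Let $s_*=1+1/\omega$. The line $s-1$ is tangent to $e^{\omega s}$ at $s_*$. Hence $|1-s|\le e^{\omega s}$ for all $s\ge0$, with equality at $s_*$.

*Upper bound.* Suppose $\tau=0$ or $0<2\omega\tau<a$. Then $(1-\tau z/T)^{2T}\le e^{2\omega\tau z}$, which is $\mu$-integrable. By dominated convergence, $R_T(\tau/T)\to\int e^{-2\tau z}d\mu$. Letting $\tau\uparrow a/(2\omega)$ gives the upper bound.

*Lower bound.* We may assume $a<\infty$. Take $\tau$ and $a'$ with $a<a'<2\omega\tau$. By the definition of $a$, there are $z_k\to\infty$ with $\mu([z_k,\infty))\ge e^{-a'z_k}$.

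Set $T_k=\lfloor\tau z_k/s_*\rfloor$. If $\alpha\ge\tau/T_k$ and $z\ge z_k$, then $\alpha z\ge s_*$. So, uniformly over such $\alpha$,
$$R_{T_k}(\alpha)\ge e^{2\omega s_*T_k-a'z_k}\longrightarrow\infty .$$
Since $R_T(0)=\lambda_0$ and negative $\alpha$ gives a larger value, $0\le\alpha_{T_k}\le\tau/T_k$ for large $k$. Consequently
$$R_{T_k}(\alpha_{T_k})\ge\int_{z\le T_k/\tau}\Big(1-\frac{\tau z}{T_k}\Big)^{2T_k}d\mu\longrightarrow\int e^{-2\tau z}d\mu .$$
Letting $\tau\downarrow a/(2\omega)$ completes the proof. ∎

## Appendix C. Softmax CA at finite context

Throughout this appendix the task is fixed and $L\ge3$. The predictions are linear in the labels, so we normalize $v=1$. For a general task, all bounds on risks are multiplied by $v^2$. Constants depend only on $d$ and on their subscripts. In particular, they do not depend on $\Sigma$, $T$, $L$ or $\alpha$.

### C.1 Notation and basic identities

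Put $z_i=\Sigma^{-1/2}x_i$, $b=\Sigma^{1/2}w$ and $A=\alpha\Sigma$. Then $y_i=\langle b,z_i\rangle+\sigma\varepsilon_i$ and $|b|^2+\sigma^2=1$. Define
$$M(g)=\frac{\sum_jz_je^{\langle g,z_j\rangle}}{\sum_je^{\langle g,z_j\rangle}},\qquad Y(g)=\frac{\sum_jy_je^{\langle g,z_j\rangle}}{\sum_je^{\langle g,z_j\rangle}} .$$
The whitened state $g_t(\xi)=\Sigma^{1/2}f_t(\Sigma^{1/2}\xi)$ satisfies
$$g_t=g_{t-1}+A\big(\xi-M(g_{t-1})\big),\qquad g_0=0. \tag{C.1}$$
The query model outputs $Y(g_T(z_q))$, and the key model uses the scores $\langle g_T(z_i),z_q\rangle$.

Replacing $M$ by the identity gives $\bar g_t=(I-(I-A)^t)\xi$ and $\bar y_q=\langle b,\bar g_T(z_q)\rangle$. Let $D=\alpha\,\partial_\alpha$. If $A\preceq I$, then
$$|\bar g_t|\le|\xi|,\qquad|D\bar g_t|=|tA(I-A)^{t-1}\xi|\le|\xi|. \tag{C.2}$$

Write $\mathcal E=(\hat y_q-\langle b,z_q\rangle)^2$ and $\bar{\mathcal E}=(\bar y_q-\langle b,z_q\rangle)^2$. Their expectations given the task are $\rho$ and $\bar\rho=b^\top(I-A)^{2T}b$.

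Let $B=\max\{|z_q|,\max_i|z_i|,\max_i|y_i|\}$. The prediction is a convex combination of the labels, so $\mathcal E\le4B^2$. Also $\bar{\mathcal E}\le B^2$ when $A\preceq I$.

By Gaussian tail bounds, there is $C_0\ge1$ such that the event $G_0=\{B^2\le C_0\log L\}$ satisfies $\mathbb E[1+B^4;G_0^c]\le CL^{-2}$. Hence, for every event $G$,
$$\mathbb E[B^2;G^c]\le C\,\mathbb P(G^c)\log L+CL^{-2}. \tag{C.3}$$

### C.2 Differentiating the risk

**Lemma C.1 (Smoothness at every depth).** *For both models, all $\alpha>0$ and all $k\ge0$,*
$$|D^k\rho|\le C_kL^{k/2}\log L .$$

*Proof.* Let $\Xi=(z_1,\varepsilon_1,\dots,z_L,\varepsilon_L,z_q)$. This is a standard Gaussian vector of dimension $n=(d+1)L+d$.

Multiplying $\Xi$ by $c>0$ multiplies all covariates and labels by $c$. If $\tilde f_t$ solves (5.1) for the scaled data with parameter $\alpha$, then $c\tilde f_t$ solves it for the original data with parameter $c^2\alpha$. All attention scores agree in the two computations. Therefore
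$$\mathcal E(c^2\alpha,\Xi)=c^{-2}\,\mathcal E(\alpha,c\,\Xi).$$
Taking $c^2=e^h$ and changing variables gives
$$\rho(e^h\alpha)=\mathbb E[\mathcal E(\alpha,\Xi)\,k_h],\qquad k_h=\exp\Big(-h-\frac{nh}2+\frac{1-e^{-h}}2|\Xi|^2\Big).$$
For small complex $h$,
$$\mathbb E|k_h|^2=e^{-(n+2)\Re h}\big(2\Re e^{-h}-1\big)^{-n/2}=\exp\big(-2\Re h+O(n|h|^2)\big).$$
Also $\|\mathcal E\|_{L^2}\le C\log L$. So $h\mapsto\rho(e^h\alpha)$ extends analytically to a disc of radius $c/\sqrt L$, on which it is bounded by $C\log L$. Cauchy's estimates finish the proof. ∎

The next lemma lets us discard a rare event however large the derivative of the network is on it. What matters is that the exponent $3/5$ exceeds the exponent $1/2$ in Lemma C.1.

**Lemma C.2 (Discarding rare prompts).** *Suppose $\alpha\|\Sigma\|\le1$. Let $G$ be an event with $\mathbb P(G^c)\le CL^{-3/5}$ such that*
$$\mathbb E\big[|\mathcal E-\bar{\mathcal E}|+|D\mathcal E-D\bar{\mathcal E}|;\,G\big]\le\epsilon$$
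*at every parameter value in $(0,\alpha]$. Then, at $\alpha$,*
$$|\rho-\bar\rho|+|D\rho-D\bar\rho|\le C(\epsilon+L^{-1/25}).$$

*Proof.* View $\phi=\rho-\bar\rho$ as a function of the logarithm $s$ of the parameter, on $(-\infty,\log\alpha]$. Split $\phi=\phi_1+\phi_2$ into the contributions of $G$ and $G^c$. Then $\phi_1$ is bounded by $\epsilon$ and is $\epsilon$-Lipschitz. By (C.3), $|\phi_2|\le CL^{-3/5}\log L$. This bounds $|\phi|$.

For $a\in[0,1]$,
$$|a^j\partial_a^j(1-a)^{2T}|=j!\binom{2T}{j}a^j(1-a)^{2T-j}\le j!.$$
Hence $|D^k\bar\rho|\le C_k$, and Lemma C.1 gives $|\phi^{(12)}|\le CL^6\log L$.

Choose $c_0,\dots,c_{11}$ such that $P'(0)=\sum_jc_jP(-j)$ for all polynomials $P$ of degree at most $11$. In particular $\sum_jc_j=0$. By Taylor's theorem, for any $h>0$,
$$\begin{aligned}|\phi'(s)|&\le\frac1h\Big|\sum_jc_j\phi(s-jh)\Big|+Ch^{11}L^6\log L\\&\le C\epsilon+C\big(h^{-1}L^{-3/5}+h^{11}L^6\big)\log L .\end{aligned}$$
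With $h=L^{-11/20}$, the last term is at most $CL^{-1/20}\log L\le CL^{-1/25}$. ∎

### C.3 Concentration and stability

Define
$$N_0(g)=\frac1L\sum_je^{\langle g,z_j\rangle-|g|^2/2},\qquad N_1(g)=\frac1L\sum_j\varepsilon_je^{\langle g,z_j\rangle-|g|^2/2}.$$
Let $\Delta(r)$ be the $C^2$ norm of $(N_0-1,N_1)$ on the ball $\{|g|\le r\}$. We have $M(g)=g+\nabla N_0/N_0$ and $Y=\langle b,M\rangle+\sigma N_1/N_0$. So if $\Delta(r)\le1/2$, then on this ball
$$|M(g)-g|+\|M'(g)-I\|+|Y(g)-\langle b,g\rangle|+|\nabla Y(g)-b|\le C_1\Delta(r). \tag{C.4}$$

**Lemma C.3.** *For $p>1$ and $r\ge0$,*
$$\mathbb E\Delta(r)^p\le C_pL^{-\min(p-1,\,p/2)}\exp\Big(\Big(\frac{p(p-1)}2+0.01\Big)r^2\Big).$$

*Proof.* For i.i.d. centered variables $U_j$,
$$\mathbb E\Big|\frac1L\sum_jU_j\Big|^p\le C_pL^{-\min(p-1,\,p/2)}\,\mathbb E|U_1|^p .$$
This is the inequality of von Bahr and Esseen (1965) for $p\le2$, and the Marcinkiewicz–Zygmund inequality for $p\ge2$.

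Each partial derivative of $N_0-1$ or $N_1$ at $g$ is such an average. Before centering, its summands are a polynomial in $(z_j-g,\varepsilon_j)$ times $e^{\langle g,z_j\rangle-|g|^2/2}$. Completing the square bounds their $p$th moment by $C(1+|g|)^Ce^{p(p-1)|g|^2/2}$.

Sobolev's inequality on unit balls gives
$$\Delta(r)^p\le C\sum_{|\gamma|\le d+2}\int_{|g|\le r+1}\big|\partial^\gamma(N_0-1,N_1)\big|^p\,dg .$$
Take expectations and absorb the lower-order factors into $e^{0.01r^2}$. ∎

**Lemma C.4 (Stability for every condition number).** *There is $c_0\in(0,1/2]$ such that the following holds. If $A\preceq I$, $|\xi|\le r-1$ and $\Delta(r)\le c_0$, then for every $t$,*
$$|g_t|\le r,\qquad|g_t-\bar g_t|\le C\Delta(r),\qquad|Dg_t-D\bar g_t|\le Cr\Delta(r).$$

*Proof.* Suppose $\delta_0=0$ and $\delta_t=(I-A)\delta_{t-1}+Ae_t$. In an eigenbasis of $A$, each coordinate is updated by a convex combination. Hence
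$$|\delta_t|\le\sqrt d\,\max_{s\le t}|e_s|. \tag{C.5}$$
Put $\eta=C_1\Delta(r)$, and choose $c_0$ so that $\sqrt d\,\eta\le1/2$.

The difference $g_t-\bar g_t$ satisfies this recursion with $e_t=g_{t-1}-M(g_{t-1})$. By induction, (C.2), (C.4) and (C.5) give $|g_t-\bar g_t|\le\sqrt d\,\eta$ and $|g_t|\le r$.

Differentiating (C.1) shows that $Dg_t-D\bar g_t$ satisfies the recursion with
$$e_t=\bar g_{t-1}-M(g_{t-1})+\big(I-M'(g_{t-1})\big)Dg_{t-1}.$$
Let $U=\max_{s\le t}|Dg_s-D\bar g_s|$. Then
$$U\le\sqrt d\,\big[(\sqrt d+1)\eta+\eta(r+U)\big].$$
Since $\sqrt d\,\eta\le1/2$ and $r\ge1$, it follows that $U\le Cr\eta$. ∎

### C.4 Comparison with the linear model

**Proposition C.5.** *Let $\theta=\alpha T\|\Sigma\|$.*

1. *For the query model, if $\alpha\|\Sigma\|\le1$, then*
$$|\rho-\bar\rho|+|D\rho-D\bar\rho|\le CL^{-1/25}.$$
2. *For the key model, if $\alpha\|\Sigma\|\le1/(C_0\log L)$, then*
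$$|\rho-\bar\rho|+|D\rho-D\bar\rho|\le C(1+\theta)^{10}(\log L)^{-1/4}.$$

*Proof of part 1.* Take $r=|z_q|+1$, which is independent of the context, and let $G=\{\Delta(r)\le c_0\}$. For $p=8/5$, the exponent in Lemma C.3 is $0.49r^2$. Since $0.49<1/2$, integrating over $z_q$ gives
$$\mathbb E\big[r^k\Delta(r)^{8/5}\big]\le C_kL^{-3/5}\qquad\text{for every }k\ge0 .$$
In particular, $\mathbb P(G^c)\le CL^{-3/5}$.

On $G$, Lemma C.4 and (C.4) give $|\hat y_q-\bar y_q|+|D\hat y_q-D\bar y_q|\le Cr\Delta(r)$. Together with (C.2), this yields
$$|\mathcal E-\bar{\mathcal E}|+|D\mathcal E-D\bar{\mathcal E}|\le Cr^2\Delta(r).$$
The right side has expectation at most $CL^{-3/8}$. The same bound holds at all smaller parameter values, so Lemma C.2 applies.

*Proof of part 2.* We apply Lemma C.2 with $G=G_0$. The claimed bound increases with $\theta$, so it is enough to verify the hypothesis of that lemma at an arbitrary admissible $\alpha$.

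On $G_0$ we have $0\preceq\alpha\nabla^2\Lambda\preceq\alpha\|\Sigma\|B^2I\preceq I$. For the input $x_i$,
$$Df_t=\big(I-\alpha\nabla^2\Lambda(f_{t-1})\big)Df_{t-1}+\alpha\big(x_i-\nabla\Lambda(f_{t-1})\big).$$
Thus both $|f_t|$ and $|Df_t|$ increase by at most $2\alpha\|\Sigma\|^{1/2}B$ per layer. The scores $s_i=\langle f_T(x_i),x_q\rangle$ therefore satisfy
$$|s_i|,\ |Ds_i|\le2\theta B|z_q|. \tag{C.6}$$
The derivative $D\hat y_q$ is the covariance of $y_i$ and $Ds_i$ under the attention weights. Hence, on $G_0$,
$$|\mathcal E-\bar{\mathcal E}|+|D\mathcal E-D\bar{\mathcal E}|\le C(1+\theta)\log^2L. \tag{C.7}$$
This suffices when $\theta>(\log L)^{1/4}$, and also when $L$ is bounded.

Now suppose $\theta\le(\log L)^{1/4}$ and $L$ is large. Put $r=\frac12\sqrt{\log L}$. Let $G_1\subset G_0$ be the event on which, in addition:

- $|z_q|\le(\log L)^{1/8}$;
- $\Delta(r)\le L^{-1/10}$;
- at most $L^{9/10}$ context tokens have $|z_i|>r-1$.

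Use Gaussian tails for the first condition and Lemma C.3 with $p=8/5$ for the second. For the third, use Markov's inequality and $\mathbb P(|z_i|>r-1)=L^{-1/8+o(1)}$. Together these give
$$\mathbb P(G_0\setminus G_1)\le C\exp\big(-c(\log L)^{1/4}\big).$$
By (C.7), the contribution of $G_0\setminus G_1$ is $O(1/\log L)$.

On $G_1$, compare $s_i$ with
$$\bar s_i=\langle\bar g_T(z_i),z_q\rangle=\langle z_i,\bar g_T(z_q)\rangle .$$
By (C.2) and (C.6), all of $|s_i|$, $|Ds_i|$, $|\bar s_i|$ and $|D\bar s_i|$ are at most $C(\log L)^{7/8}$. So every exponentiated score lies between $L^{-o(1)}$ and $L^{o(1)}$.

For tokens with $|z_i|\le r-1$, Lemma C.4 gives
$$|s_i-\bar s_i|+|Ds_i-D\bar s_i|\le L^{-1/10+o(1)}.$$
The remaining tokens form a fraction at most $L^{-1/10}$ of the context.

Replacing $s_i$ by $\bar s_i$ therefore changes the averages $\frac1L\sum_ie^{s_i}$ and $\frac1L\sum_iy_ie^{s_i}$, and their $D$-derivatives, by at most $L^{-1/10+o(1)}$. The denominators are at least $L^{-o(1)}$, so the same bound holds for the ratio and its $D$-derivative.

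After the replacement, the ratio is $Y(\bar g_T(z_q))$. By (C.4), this and its $D$-derivative are within $L^{-1/10+o(1)}$ of $\bar y_q$ and $D\bar y_q$. Thus the left side of (C.7) is at most $L^{-1/10+o(1)}$ on $G_1$, and Lemma C.2 finishes the proof. ∎

## Appendix D. Proofs of Theorems 6.1 and 6.3

*Proof of Theorem 6.1, parts 1 and 2.* Lemma C.1 and $\mathbb Ev^2<\infty$ allow differentiation under the expectation over tasks. Fix $K>1$ and write $\alpha=\tau/T$ with $\tau\in[1,K]$. Let $\mathcal A=\{\|\Sigma\|\le T/\log^2L\}$.

By Lemma C.1, tasks outside $\mathcal A$ contribute at most $C\sqrt L\log L\cdot\mathbb E[v^2;\mathcal A^c]$ to $\mathcal R_L$ and to $|D\mathcal R_L|$. This tends to zero by (6.1).

On $\mathcal A$ we have $\alpha\|\Sigma\|\le K/\log^2L$, so Proposition C.5 applies for large $L$. Averaged over tasks, its error is at most $CL^{-1/25}\,\mathbb Ev^2$ for the query model. For the key model it is at most
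$$C(\log L)^{-1/4}\,\mathbb E\big[v^2(1+K\|\Sigma\|)^{10}\big].$$
Both bounds tend to zero.

For each task, the function $w^\top\Sigma(I-\tau\Sigma/T)^{2T}w$ converges in $C^1[1,K]$ to $w^\top\Sigma e^{-2\tau\Sigma}w$. The limit has $C^1$ norm at most $Cv^2$, and so does the function itself on $\mathcal A$. By dominated convergence,
$$\mathcal R_L(\tau/T)\longrightarrow R(\tau):=\int e^{-2\tau z}d\mu\qquad\text{in }C^1[1,K].$$

Since $\mu\ne0$, we have $\max_{[1,K]}R'<0$. So for large $L$, the derivative of $\mathcal R_L$ is negative on all of $[1/T,K/T]$, and the flow crosses this interval in finite time. The risk cannot increase afterwards. Hence $\limsup\mathcal R^{\rm GF}_{L,T}\le R(K)$, and $R(K)\to0$ as $K\to\infty$. ∎

*Proof of (6.2).* Let $J=[1/T,(\log L)/T]$, and define
$$\bar R(\alpha)=\mathbb E\Big[\frac{Z-1}Z(1-\alpha Z)^{2T};\ Z\le\frac T{\log L}\Big].$$
In (F), $v^2=\zeta^2$ is independent of $Z$. So Lemma C.1 and Proposition C.5 give
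$$|\mathcal R_L-\bar R|+|D\mathcal R_L-D\bar R|\le\delta\qquad\text{on }J,$$
where $\delta$ has the form of the right side of (6.2).

Since $Z\ge1$ and $\alpha T\ge1$, we have $D\bar R\le-2\bar R$ on $J$. At the right endpoint of $J$, we have $\bar R\le L^{-2}$.

Let $\alpha_1$ be the first point of $J$ at which $D\mathcal R_L\ge0$, or the right endpoint if there is no such point. The flow reaches $\alpha_1$ or converges to it, so $\mathcal R^{\rm GF}_{L,T}\le\bar R(\alpha_1)+\delta$. In the first case, $2\bar R(\alpha_1)\le-D\bar R(\alpha_1)\le\delta$. In the second, $\bar R(\alpha_1)\le L^{-2}$. Either way, (6.2) follows. ∎

*Proof of Theorem 6.3.* Fix a task with $v=1$. The prediction is $4Y(g_T(z_q/4))$, and its linear counterpart is again $\bar y_q$. The squared error is at most $25B^2$, so the conditional risk is always at most $C\log L$.

Suppose $\alpha\|\Sigma\|\le1$. Take $r=|z_q|/4+1$ and $G=\{\Delta(r)\le c_0\}$. Since $6.01/16<1/2$, Lemma C.3 with $p=2$ and $p=4$ gives
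$$\mathbb E\Delta(r)^2\le C/L,\qquad\mathbb P(G^c)\le C/L^2 .$$
On $G$, Lemma C.4 and (C.4) give $|\hat y_q-\bar y_q|\le C\Delta(r)$. Using (C.3) on $G^c$, the conditional risk is at most
$$2\bar\rho+\frac CL\ \le\ 2\,b^\top e^{-2\alpha T\Sigma}b+\frac CL .$$
Restoring the factor $v^2$ and averaging over tasks gives the stated bound. For $\alpha=T^{-1/2}$, its first and third terms vanish as $T\to\infty$ by dominated convergence. ∎
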